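\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ts}{\theta^{*}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{How many bins the $P$-value histogram should have: three limit laws for the standard-deviation optimization in tensor-decomposition-based feature extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
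\noindent\textbf{Background:} In tensor-decomposition-based unsupervised feature extraction, the null standard deviation of the gene scores is estimated by flattening a $K$-bin histogram of the $P$-values left over by the Benjamini--Hochberg procedure. Taguchi and Turki proved that this estimate converges, and their simulations suggest a square-root rate. Its actual rate and limit law, and the role of $K$, have been unknown.

\noindent\textbf{Results:} For $n$ normal background scores and separated signals, we determine the limit law for $K$ up to $n^{1/2-\varepsilon}$. There are two transitions, and both occur even if no background gene is excluded. The square-root rate is lost at $K\asymp n^{1/4}$. Beyond this point the error has order $(K/n)^{2/3}$ and follows Chernoff's distribution. At $K\asymp n^{2/5}$ the limit is the maximizer of an explicit stationary Gaussian process minus a parabola. For larger $K$ the error is normal again, with variance $n^{-1}\sqrt{K/(24\log(K^{5/2}/n))}$. The exclusion of selected genes adds a further Chernoff term. As a result, the estimator used in practice converges at the rate $n^{-1/3}$, and when the level is $1/K$ the best rate over $K$ is $n^{-4/9}(\log n)^{2/9}$. A linear equation in the same counts is asymptotically unbiased, converges at the square-root rate throughout this range, and is efficient as $K\to\infty$.

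\noindent\textbf{Conclusions:} A finer histogram holds more information but can give a worse estimate, because the minimization responds to genes crossing the bin edges. The loss can be computed, and it can be avoided.
\end{abstract}

\section{Background}
Tensor-decomposition-based unsupervised feature extraction (TD-based UFE) treats the entries of a gene singular vector as test statistics with null law $N(0,\sigma^2)$, and applies the Benjamini--Hochberg (BH) procedure \cite{BH} at a level $\alpha$. The unknown $\sigma$ is tuned as follows \cite{TT22}. For each trial value, the selected genes are removed and the other $P$-values are sorted into $K$ equal bins. The value for which the counts vary least is kept. We call this \emph{flattening}.

Taguchi and Turki \cite{TT26} gave the first theory of flattening. For $K=100$ and $\alpha=0.01$ they proved convergence to a point within $1.1\%$ of the true value. They prove no rate, and they report that the simulated error falls roughly like the inverse square root of the number of genes.

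We ask what the number of bins does to the error. One might expect large $K$ to be harmless. Flattening is a minimum chi-square method, such methods are efficient for data grouped into given cells \cite{Neyman,MMPV}, and finer cells lose less information. Here, however, the cells are fixed on the scale of the $P$-values, so they slide over the scores as $\sigma$ changes. The objective jumps whenever a gene crosses an edge, and its minimizer can exploit these jumps.

The closest general results concern the method of moments with a \emph{fixed} number of discontinuous moment functions. If the moment conditions hold, the jumps are negligible and the rate is $n^{-1/2}$ \cite{PP}. Hong and Li \cite{HL} showed that if the conditions fail, the rate drops to the cube-root rate of Chernoff \cite{Chernoff} and Kim and Pollard \cite{KP}; see \cite{KLS} for a simulation study. Our result for fixed $K$ is an instance of their mechanism, with the added difficulty of a random BH threshold. The transitions in $K$ have a different cause: they occur when every moment condition holds exactly. To our knowledge they are new even for the minimum chi-square estimation of a normal scale.

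The contributions are the following, where $n$ is the number of background genes.
\begin{enumerate}
\item We find the limit law of the estimate, with its constants, below, at and above $K\asymp n^{2/5}$ (Theorem~\ref{thm:main}).
\item We show that the estimator analysed in \cite{TT26} has the rate $n^{-1/3}$ and a non-normal limit (Corollary~\ref{cor:practice}).
\item We give necessary and sufficient conditions on $K$ and $\alpha$ for the square-root rate and for efficiency, and find the $K$ with the smallest fluctuation when $\alpha=1/K$ (Corollary~\ref{cor:bins}).
\item We show that a different use of the same histogram removes both the bias and the loss of rate (Proposition~\ref{prop:level}).
\end{enumerate}

\subsection{What is to be shown}
\paragraph{Goal.} Near the minimizer of its limit, the objective turns out to be a parabola plus three random terms.
\begin{enumerate}[label=\textbf{(G\arabic*)}]
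\item A \emph{random slope}. Alone it would give the usual normal error of order $n^{-1/2}$.
\item \emph{Exclusion noise}. BH depletes the first bin, so a gene entering or leaving this bin changes the objective at first order.
\item \emph{Edge noise}. Neighbouring counts differ by chance, so a gene crossing any edge changes the objective by a random amount. This noise is Brownian while the edges move by less than a bin width, and stationary on longer scales.
\end{enumerate}
We have to compute each term and find out which one places the minimum.

\paragraph{Logical structure.} Section~\ref{sec:prelim} contains the deterministic estimates and Section~\ref{sec:main} states the limit laws. Section~\ref{sec:exp} proves the decomposition (G1)--(G3), and Section~\ref{sec:edge} computes the edge noise. Sections~\ref{sec:few} and \ref{sec:many} complete the proof. Only Corollary~\ref{cor:practice} relies on the computer-assisted part of \cite{TT26}.

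\section{Methods}
\subsection{\texorpdfstring{$P$}{P}-values and the standard-deviation optimization}
There are $N$ genes with scores $u_i$. Of these, $n$ are background genes and the others are signal genes; $\pi_0=n/N$. Let $\sigma_0$ be the background scale, $x_i=u_i/\sigma_0$ and $\theta=\log(\sigma/\sigma_0)$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the $P$-values are $P_i(\theta)=2\Phi(-e^{-\theta}|x_i|)$. BH selects the genes with $P_i\le\alpha R/N$, where $R$ is the largest integer for which at least $R$ genes satisfy this inequality.

Let $h_k(\theta)$ count the unselected genes with $P$-value in $((k-1)/K,k/K]$. Let $\Pi$ be the projection of $\R^K$ that subtracts the mean of the coordinates. The objective of \cite{TT26} is a constant multiple of the square root of
\[
\chi^2(\theta)=\frac Kn\,\|\Pi h(\theta)\|^2 .
\]
We fix a compact interval $\Theta$ with $0$ in its interior. The estimate is $\hat\sigma=\sigma_0e^{\hat\theta}$, where $\hat\theta$ is any minimizer of $\chi^2$ on $\Theta$.

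We allow $\alpha=0$, meaning that exactly the background genes are counted. Then $\chi^2$ is Pearson's statistic with $K$ equiprobable cells in a correctly specified model.

\subsection{The limiting objective and notation}
Put $z=z(t)=\Phi^{-1}(1-t/2)$ and $\psi(t)=2z\phi(z)$. A background $P$-value has distribution function and density
\[
F_\theta(t)=2\Phi(-e^{\theta}z),\qquad f_\theta(t)=\exp\{\theta-(e^{2\theta}-1)z^2/2\}.
\]
Direct calculation gives
\begin{equation}\label{eq:basic}
\partial_\theta F_\theta=-\psi(F_\theta),\quad
\partial_tf_\theta=\frac{(e^{2\theta}-1)z}{2\phi(z)}f_\theta,\quad
\psi'=z^2-1,\quad \int_0^1\psi=\frac1\pi,\quad\int_0^1\psi'^2=2 .
\end{equation}
The bin edges, on the scale of the true $P$-values, are $e_k(\theta)=F_\theta(k/K)$ for $1\le k\le K$. The excluded fraction $e_0(\theta)$ of the background is the fixed point of
\[
H_\theta(y)=F_\theta\bigl(\alpha(1-\pi_0+\pi_0y)\bigr),\qquad 0\le y\le1,
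\]
which is unique by Lemma~\ref{lem:bh}. Put $\kappa=H_\theta'(e_0)$ and $\zeta=1/(1-\kappa)$, so that $e_0'=-\zeta\psi(e_0)$. If $\alpha=0$, then $e_0=0$ and $\zeta=1$. Define
\[
m_k=e_k-e_{k-1},\qquad r=\Pi m,\qquad Q=K\|r\|^2,
\]
and let $\ts$ minimize $Q$ on $\Theta$. The function $Q$ is the deterministic counterpart of $\chi^2/n$, and $e^{\ts}$ is the number $\tau^*$ of \cite{TT26}, evaluated at $\pi_0=n/N$.

Let $d_0=-\zeta r_1$ and $d_k=r_k-r_{k+1}$ for $1\le k<K$. Let $W$ be a Brownian motion and $B(t)=W(t)-tW(1)$. Three constants, all evaluated at $\ts$, enter the results:
\begin{equation}\label{eq:const}
I=\frac{Q''}2,\qquad
v=\Var\Bigl(K\sum_{k=0}^{K-1}d_k'B(e_k)\Bigr),\qquad
w=4K^2\sum_{k=0}^{K-1}d_k^2\,|e_k'| .
\end{equation}
They measure the parabola, the random slope and the exclusion noise. Finally, put
\[
\beta=K\alpha(1-\pi_0),\qquad \lambda=K^{5/2}/n,\qquad \eta=n^{-1/9}.
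\]
The number $\beta$ is, to leading order, the fraction of the first bin that BH removes.

\subsection{Statistical model}
All limits are taken as $n\to\infty$, and $K$ and $\alpha$ may depend on $n$.

\begin{assumption}[scores]\label{as:scores}
For some $\sigma_0>0$, which may be random, the background $x_i$ are independent $N(0,1)$ variables. The minimum of $|x_i|/\sqrt{\log N}$ over the signal genes tends to infinity in probability. The fraction $\pi_0$ has a limit in $(0,1)$.
\end{assumption}
\begin{assumption}[bins and level]\label{as:tuning}
$3\le K\le n^{\gamma}$ for a fixed $\gamma<1/2$, and $K$ is either fixed or tends to infinity. The level $\alpha$ converges, and either $\alpha=0$ or $1/N\le\alpha\le1/K$.
\end{assumption}
\begin{assumption}[a single valley]\label{as:valley}
If $\lim\alpha>0$, the limit of $Q$ has a unique minimizer on $\Theta$. This point is interior, and the second derivative is positive there.
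\end{assumption}
Assumption~\ref{as:valley} imposes nothing when $\alpha\to0$, in particular when $K\to\infty$.

\paragraph{Convention on bounds.} The symbols $\lesssim$ and $\asymp$ denote bounds up to constants, valid for large $n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log n)^CY$ for some constant $C$, simultaneously for all arguments in question, with probability tending to one.

\subsection{Results taken from the literature}
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item \emph{Strong approximation} \cite{KMT}. The counting function $\mathcal N(t)$ of $n$ independent uniform variables can be constructed together with $B$ so that $\mathcal N(t)-nt-\sqrt nB(t)\prec1$. By L\'evy's modulus of continuity, $B(t)-B(t')\prec|t-t'|^{1/2}+1/n$, and likewise for $W$.
\item \emph{Hypercontractivity} \cite{Janson}. A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$. We use it with dyadic chaining: if a continuous process of this kind has $\|X(s)-X(t)\|_2\le|s-t|^{1/2}$, its oscillation on an interval of length $h$ has $L^p$ norm $\lesssim p\sqrt h$ for $p\ge4$. The oscillation therefore has exponential tails on the scale $\sqrt h$.
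\item \emph{Minimizers} \cite[Lemma~2.6, Theorem~2.7]{KP}. A continuous Gaussian process on $\R$ whose increments all have positive variance has almost surely at most one minimizer. If processes converge in law, locally uniformly, to a continuous process that tends to $+\infty$ at infinity and has a unique minimizer, then any tight sequence of their minimizers converges in law to that minimizer.
\item \emph{Pickands' theorem} \cite[Theorems~12.2.9 and 12.3.4]{LLR}. Let $Y$ be a standardized stationary Gaussian process whose correlation satisfies $\varrho(t)=1-C|t|+o(t)$ at $0$, $\varrho(t)<1$ for $t\ne0$, and $\varrho(t)\log t\to0$ at infinity. Put $\Psi(x)=Cx\phi(x)$. Then $\Prob(\max_{[0,1]}Y>x)\sim\Psi(x)$ as $x\to\infty$. Moreover $\Prob(\max_{[0,\ell]}Y\le x)\to e^{-c}$ if $\ell,x\to\infty$ and $\ell\Psi(x)\to c>0$.
\end{enumerate}

\section{Results}
\subsection{Preliminaries}\label{sec:prelim}
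\subsubsection{The scores of a singular vector}
The entries of a singular vector are dependent. For Gaussian noise, however, the dependence lies entirely in a common scale. The argument uses rotational invariance, as in \cite[Proposition~3]{TT26}.

\begin{proposition}\label{prop:svd}
Let $X=ab^\top+Z\in\R^{N\times M}$, where $M=O(N)$, $\|b\|=1$ and $Z$ has independent $N(0,1)$ entries. Suppose that $a_i=0$ for background genes, that $\min|a_i|/\sqrt{\log N}\to\infty$ over signal genes, and that $\pi_0$ has a limit in $(0,1)$. Then the leading left singular vector $u$ satisfies Assumption~\ref{as:scores}.
\end{proposition}
\begin{proof}
Choose the sign so that the angle $\vartheta$ between $u$ and $a$ is acute. The law of $X$ is invariant under orthogonal maps that fix $a$. Hence
\[
u=\cos\vartheta\,\frac a{\|a\|}+\sin\vartheta\,\frac g{\|g\|},
\]
where $g$ is a standard normal vector in $a^\perp$, its length being generated independently of $X$. Take $\sigma_0=\sin\vartheta/\|g\|$. Then $x_i=g_i+a_i\|g\|\cot\vartheta/\|a\|$. The background $g_i$ are independent $N(0,1)$, because $a$ vanishes there. Wedin's bound \cite{Wedin} gives $\sin\vartheta\lesssim\|Z\|_\op/\|a\|=O_P(\sqrt N/\|a\|)=o_P(1)$. So the factor multiplying $a_i$ is bounded away from zero in probability, while $\max_i|g_i|=O_P(\sqrt{\log N})$.
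\end{proof}
This covers the model of \cite{TT26} with homoscedastic Gaussian noise once the genes are centred. The scale $\sigma_0$ equals the root mean square of the background scores up to a factor $1+O_P(n^{-1/2})$.

\subsubsection{The BH threshold and the limiting objective}
\begin{lemma}\label{lem:bh}
For every $\theta$, the map $H_\theta$ has exactly one fixed point $e_0$. Moreover $\kappa\le\pi_0$, and $|y-H_\theta(y)|\ge(1-\pi_0)|y-e_0|$ on $[0,1]$.
\end{lemma}
\begin{proof}
Let $\alpha>0$ and let $e_0$ be any fixed point. It suffices to show that every chord of $y-H_\theta(y)$ with an end at $e_0$ has slope at least $1-\pi_0$. If $\theta\ge0$, then $f_\theta$ increases, so $H_\theta'\le\alpha\pi_0f_\theta(\alpha)\le\alpha\pi_0/(1-\alpha)\le\pi_0$. If $\theta<0$, then $F_\theta$ is concave and $y-H_\theta(y)$ is convex. The smallest slope is then that of the chord to $0$, which is $H_\theta(0)/e_0\ge F_\theta(\alpha(1-\pi_0))/F_\theta(\alpha)\ge1-\pi_0$.
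\end{proof}

\begin{lemma}\label{lem:det}
Under Assumptions~\ref{as:scores}--\ref{as:valley} the following hold for large $n$.
\begin{enumerate}[label=(\alph*)]
\item $Q(\theta)-Q(\ts)\gtrsim(\theta-\ts)^2$ on $\Theta$, and $|\ts|\lesssim\alpha\log K$. Moreover $I\asymp1$, $v\lesssim1$ and $w\asymp\alpha^2K\log K$.
\item Uniformly for $|\theta-\ts|\le\eta$, we have $m_k\asymp1/K$, $e_0\asymp\alpha$, $|\zeta'|+|\zeta''|\lesssim1$, and
\begin{gather*}
|e_0^{(j)}|+|e_1^{(j)}|+|m_k^{(j)}|\lesssim\frac{\log^jK}{K}\quad(j\le3),\qquad
|Q'''|+K\sum_k(|d_k'|+|d_k''|)\lesssim\log^3K,\\
|r_1|\lesssim\alpha+\frac{|\theta|\log K}K,\qquad
|r_k|\lesssim\frac{\alpha+|\theta|\log K}{K}\ \text{ and }\ |d_k|\lesssim\frac{|\theta|}{Kk}\quad(k\ge2).
\end{gather*}
\item If $K$ is fixed and $\alpha\to0$, then $I$ and $v$ have a common limit in $(0,2)$. If $K\to\infty$, then $Km_k\to1$ uniformly for $k\ge2$ and $\theta$ as in (b), and
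\[
I\to2,\quad v\to2,\quad
w=(8+o(1))\,\beta^2(1+\beta)\frac{\log K}K,\quad
\ts=-(1+o(1))\,\beta(1-\beta)\frac{\log K}K .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a global bound.} By \eqref{eq:basic}, $\partial_tf_\theta$ has the sign of $\theta$, and
\begin{equation}\label{eq:slope}
|\partial_tf_\theta(t)|\gtrsim|\theta|\,z(t)\qquad(t\ge1/3,\ \theta\in\Theta).
\end{equation}
Thus the masses of the last $\lfloor K/3\rfloor$ bins and of the $\lfloor K/3\rfloor$ bins before them differ by $\gtrsim|\theta|$. By the Cauchy--Schwarz inequality, $Q(\theta)\ge c_0\theta^2$ for some $c_0>0$. Also $Q(0)\le K\alpha^2\le\alpha$. Put
\[
J=\{\theta\in\Theta:|\theta|\le\sqrt{2\alpha/c_0}+\eta\}.
\]
Then $J$ contains the points of $\Theta$ within $\eta$ of $\ts$. Outside $J$ we have $Q(\theta)-Q(\ts)\ge c_0\theta^2/2\ge c_0(\theta-\ts)^2/8$.

\emph{Step 2: the bounds (b) hold on $J$.} Let $t\ge\alpha(1-\pi_0)$, or $t\ge1/K$ if $\alpha=0$. Since $z^2\le2\log(1/t)$, the quantity $|\theta|(1+z^2)$ is bounded on $J$, and it tends to zero if $\alpha\to0$. The Mills inequalities give $tz\le2\phi(z)$ and $\psi(t)\le(1+z^2)t$. With \eqref{eq:basic} they yield, for $j\le3$,
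\begin{equation}\label{eq:f}
f_\theta\asymp1,\quad F_\theta(t)\asymp t,\quad t|\partial_tf_\theta|\lesssim|\theta|,\quad
|\partial_\theta^jf_\theta|+t|\partial_t\partial_\theta^jf_\theta|\lesssim(1+z^2)^j .
\end{equation}
If $\alpha\to0$, both $f_\theta$ and $F_\theta(t)/t$ tend to $1$. In particular $e_0\asymp\alpha$, $\kappa\lesssim\alpha$ and $m_k\asymp1/K$. For $k=1$ we use here that $1/K-\alpha(1-\pi_0+\pi_0e_0)\ge\pi_0(1-e_0)/K$.

For $\alpha>0$ put $y=z(e_0)$. Then $y'=\zeta y$ and $\kappa=\alpha\pi_0\exp\{\theta-(1-e^{-2\theta})y^2/2\}$. Differentiating twice gives $|\kappa'|+|\kappa''|\lesssim\alpha(1+y^2)^2\lesssim1$, so $\zeta'$ and $\zeta''$ are bounded. Differentiating $e_0=2\Phi(-y)$ then gives $|e_0^{(j)}|\lesssim\alpha\log^j(1/\alpha)\lesssim K^{-1}\log^jK$. The edge $e_1$ is treated in the same way, with $y'=y$. The remaining bounds follow from \eqref{eq:f}, from $r_k=m_k-(1-e_0)/K$, and from
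\[
m_k=\int_{(k-1)/K}^{k/K}f_\theta(t)\,dt,\qquad
d_k=\int_{(k-1)/K}^{k/K}\{f_\theta(t)-f_\theta(t+1/K)\}\,dt\qquad(k\ge2).
\]

\emph{Step 3: $K\to\infty$.} For $k\ge2$, \eqref{eq:basic} gives $m_k'=\int_{e_{k-1}}^{e_k}(1-z^2)\,dt$. So the step function equal to $Kr_k'$ on $(e_{k-1},e_k]$, $k\ge2$, tends to $1-z^2$ in $L^2[0,1]$, uniformly on $J$. By (b), the first bin and the term containing $\zeta'$ contribute $o(1)$ to $K\|r'\|^2$ and to $v$. Both quantities therefore tend to $2$. Also $K|\langle r,r''\rangle|\lesssim(\alpha+|\theta|\log K)\log^2K\to0$. Hence $Q''\to4$ uniformly on $J$, which gives the quadratic growth there.

Since $\psi(t)\sim2t\log(1/t)$ as $t\to0$ and $1-\beta\ge\pi_0$,
\[
Q'(0)=2Ke_0\{\psi(1/K)-(1-1/K)\zeta\psi(e_0)\}=(4+o(1))\,\beta(1-\beta)\frac{\log K}K .
\]
This gives $\ts$. At $\ts$ we then have $Kd_0=(1+o(1))\beta$ and $Kd_1=-(1+o(1))\beta$. Further, $K|e_0'|=(2\beta+o(1))\log K$ and $K|e_1'|=(2+o(1))\log K$. The terms $k\ge2$ contribute only $O(\theta^{*2})$ to $w$, and the formula for $w$ follows.

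\emph{Step 4: $K$ fixed.} By Step 1, $|\ts|\lesssim\|r(\ts)\|\lesssim\alpha$. Conversely, at $\ts$,
\[
\alpha\asymp e_0=(m_2-m_1)+(e_1-m_2)\lesssim\|r\|+|\ts|\lesssim\|r\|.
\]
The numbers $d_1,\dots,d_{K-1}$ determine the centred vector $r$, so $w\asymp\|r\|^2\asymp\alpha^2$. If $\lim\alpha>0$, then $Q$ converges in $C^2(\Theta)$, and the rest of (a) follows from Assumption~\ref{as:valley}. If $\alpha\to0$, then $r$ and $e_0'$ tend to zero on $J$. So $Q''/2$ and $v$ both tend to the squared norm of the projection of $1-z^2$ on the functions that are constant on each bin. This number lies in $(0,2)$.
\end{proof}

\subsection{Main theorem}\label{sec:main}
Let $\mathcal C$ have \emph{Chernoff's distribution}, the law of the minimizer of $y^2$ plus a two-sided standard Brownian motion. Let $\mathcal Z\sim N(0,1)$ be independent of $\mathcal C$. Let $Y$ be the continuous centred stationary Gaussian process with covariance
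\begin{equation}\label{eq:rho}
\varrho(t)=1-6\int_0^1\{t\psi(x)\}\bigl(1-\{t\psi(x)\}\bigr)\,dx
=\frac6{\pi^2}\sum_{j\ge1}\frac1{j^2}\int_0^1\cos\bigl(2\pi jt\psi(x)\bigr)\,dx ,
\end{equation}
where the braces denote the fractional part. The second form shows that $\varrho$ is positive definite.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:scores}--\ref{as:valley} hold, and recall that $\lambda=K^{5/2}/n$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(few bins)} If $\lambda\to0$, then
\[
\sup_x\bigl|\Prob(\hat\theta-\ts\le x)-\Prob(s_n\mathcal Z+c_n\mathcal C\le x)\bigr|\to0,
\]
where
\[
s_n=\frac{\sqrt v}{I\sqrt n},\qquad c_n=\Bigl(\frac{8K^2/\pi+nw}{n^2I^2}\Bigr)^{1/3}.
\]
\item \emph{(critical number of bins)} If $\lambda\to\lambda_0\in(0,\infty)$, then
\[
K(\hat\theta-\ts)\xrightarrow{d}\argmax_{t\in\R}\bigl(Y(t)-\sqrt6\,t^2/\lambda_0\bigr).
\]
\item \emph{(many bins)} If $\lambda\to\infty$, then
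\[
\Bigl(\frac{24\log\lambda}K\Bigr)^{1/4}\sqrt n\,(\hat\theta-\ts)\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{theorem}

In (i), the error moves the edges by a small fraction of a bin. The two terms of $c_n$ are the edge noise and the exclusion noise. In (iii), the edges move across many bins and the objective has many competing dips. The normal law then describes the position of the deepest dip. We draw the consequences before giving the proof.

\begin{corollary}[the setting used in practice]\label{cor:practice}
Let $K=100$ and $\alpha=0.01$, and let Assumption~\ref{as:scores} hold with $\lim\pi_0\in[0.1,0.99]$. Let $\hat\sigma$ be given by the maximum-drop rule of \cite{TT26} on $[\tau_L\sigma_0,\tau_U\sigma_0]$, with $\tau_L\in[0.05,0.4]$ and $\tau_U\in[1.1,20]$. Then
\[
n^{1/3}\Bigl(\frac{\hat\sigma}{\tau^*\sigma_0}-1\Bigr)\xrightarrow{d}c\,\mathcal C,\qquad c=\lim(w/I^2)^{1/3}>0 .
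\]
\end{corollary}
\begin{proof}
Take $\Theta=[\log0.6,\log1.1]$. By \cite[Theorem~11 and the proof of Corollary~13]{TT26}, the limiting objective has its peak at some $\tau\in(0.4,0.5)$. To the right of the peak it has a unique minimizer $\tau^*\in[0.989,1)$, with positive second derivative. This is Assumption~\ref{as:valley}. The rule minimizes the objective to the right of an estimated peak, and by \cite[Theorem~14]{TT26} the estimated peak and valley converge to the limiting ones. With probability tending to one, the rule therefore returns a minimizer on $\Theta$. Apply Theorem~\ref{thm:main}(i), where $w\asymp1$ by Lemma~\ref{lem:det}.
\end{proof}
Thus dividing by $\tau^*$, as proposed in \cite{TT26}, removes the bias but does not give the square-root rate, even if $\pi_0$ is known.

\begin{corollary}[choice of the number of bins]\label{cor:bins}
Let Assumptions~\ref{as:scores}--\ref{as:valley} hold.
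\begin{enumerate}[label=(\alph*)]
\item $\sqrt n(\hat\theta-\ts)$ is tight if and only if $K^4/n$ and $\sqrt n\,\alpha^2K\log K$ are bounded. It tends to $N(0,1/2)$ if and only if both tend to zero and $K\to\infty$.
\item If $\alpha=0$ and $n^{1/4}\ll K\ll n^{2/5}$, then $(\pi n^2/(2K^2))^{1/3}\,\hat\theta\xrightarrow{d}\mathcal C$.
\item If $\alpha=1/K$, the smallest possible order of $\hat\theta-\ts$ is $n^{-4/9}(\log n)^{2/9}$. Its scale is asymptotically minimized by
\[
K\sim\Bigl(\frac\pi6(1-\pi_0)^2(2-\pi_0)\,n\log n\Bigr)^{1/3}.
\]
\end{enumerate}
\end{corollary}
The law $N(0,1/2)$ is that of the maximum likelihood estimator which knows the background genes.
\begin{proof}
Along subsequences, one of the three cases of Theorem~\ref{thm:main} applies. In (ii) and (iii) the scale of the error is $\gtrsim n^{-2/5}$ and the limit is not identically zero. So only (i) matters. There $(\sqrt nc_n)^3\asymp K^2/\sqrt n+\sqrt n\,w$, and (a) and (b) follow from Lemma~\ref{lem:det}. In (c), a fixed $K$ gives the order $n^{-1/3}$. For $K\to\infty$ we have $\beta=1-\pi_0$ and
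\[
c_n^3\sim2n^{-2}\bigl(K^2/\pi+\beta^2(1+\beta)\,n\log K/K\bigr).
\]
Minimizing over $K$ gives the claim, since the minimum of $c_n$ is much larger than $s_n$.
\end{proof}

\subsection{Expansion of the objective}\label{sec:exp}
Apply (F1) to the uniform variables $P_i(0)$ of the background genes. Write $\theta=\ts+\Delta$. The three terms (G1)--(G3) are built from
\begin{align*}
G&=K\sum_{k=0}^{K-1}d_k'(\ts)\,B(e_k(\ts))\sim N(0,v),\\
A(\Delta)&=2K\sqrt n\sum_{k=0}^{K-1}d_k(\ts)\bigl[B(e_k(\theta))-B(e_k(\ts))\bigr],\\
T(\theta)&=K\sum_{k=2}^K(W_k^2-m_k),\qquad W_k=W(e_k(\theta))-W(e_{k-1}(\theta)).
\end{align*}

\begin{proposition}\label{prop:exp}
Put $\Lambda=1+(nw^2)^{1/3}+\min\{(K^4/n)^{1/3},\sqrt K\}$. There is $\varepsilon>0$ such that, with probability tending to one, $|\hat\theta-\ts|\le\eta$ and, for all $|\Delta|\le\eta$,
\begin{equation}\label{eq:exp}
\chi^2(\theta)-\chi^2(\ts)=nI\Delta^2+2\sqrt n\,\Delta G+A(\Delta)+T(\theta)-T(\ts)+O\bigl(n^{-\varepsilon}(\Lambda+n\Delta^2)\bigr).
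\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: localization.} Let $\alpha>0$. With probability tending to one, all signal genes have $P_i(\theta)\le\alpha(1-\pi_0)$ on $\Theta$, and are therefore selected. Let $n\hat y$ be the number of selected background genes, and put $\hat e=H_\theta(\hat y)\le F_\theta(\alpha)\le e_1$. Then
\[
n\hat y=\mathcal N(\hat e),\qquad h_1=\mathcal N(e_1)-n\hat y,\qquad h_k=\mathcal N(e_k)-\mathcal N(e_{k-1})\quad(k\ge2).
\]
For $\alpha=0$ the same holds with $\hat y=\hat e=0$. Lemma~\ref{lem:bh} and (F1) give
\begin{equation}\label{eq:y}
n|\hat y-e_0|\lesssim|\mathcal N(\hat e)-n\hat e|\prec\sqrt{n\hat e}+1 .
\end{equation}
Hence $\|h-nm\|^2\prec ne_1+n\sum_{k\ge2}m_k+K\lesssim n$, and so $\sqrt{\chi^2/n}-\sqrt Q\prec\sqrt{K/n}\le n^{-1/4}$ on $\Theta$. Since $Q(\ts)\le1$, it follows that $Q(\hat\theta)-Q(\ts)\prec n^{-1/4}$. By Lemma~\ref{lem:det}(a), $\hat\theta-\ts\prec n^{-1/8}$. From now on let $|\Delta|\le\eta$.

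\emph{Step 2: linearization of the threshold.} Put $\xi=n^{1/4}\alpha^{3/4}$. By \eqref{eq:f}, the quantities $\hat e$, $H_\theta'$ and $|H_\theta''|$ are $\lesssim\alpha$. So \eqref{eq:y} gives $\hat y-e_0\prec\sqrt{\alpha/n}$, and then
\[
\hat e-e_0\prec\alpha^{3/2}n^{-1/2},\qquad n(\hat e-e_0)=\kappa n(\hat y-e_0)+O_\prec(1).
\]
Insert these in $n\hat y=n\hat e+\sqrt nB(\hat e)+O_\prec(1)$ and use the modulus of $B$. The result is $n(\hat y-e_0)=\zeta\sqrt nB(e_0)+O_\prec(1+\xi)$. Therefore
\[
h=nm+\sqrt n\,\omega+E,\qquad \omega_1=B(e_1)-\zeta B(e_0),\qquad\omega_k=B(e_k)-B(e_{k-1})\quad(k\ge2),
\]
with $E_1\prec1+\xi$, $E_k\prec1$ for $k\ge2$, and $\omega_k\prec K^{-1/2}$ for all $k$.

\emph{Step 3: removal of $E$.} The difference $\chi^2-K\|\Pi(\sqrt nm+\omega)\|^2$ equals
\[
2K\langle r,E\rangle+2Kn^{-1/2}\langle\Pi\omega,E\rangle+Kn^{-1}\|\Pi E\|^2 .
\]
By Lemma~\ref{lem:det} this is
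\[
\prec K\alpha+K\alpha\xi+(K+\xi)|\Delta|+\frac{K^{3/2}}{\sqrt n}+\xi\sqrt{\frac Kn}+\frac{K^2+K\xi^2}n .
\]
Put $p=\alpha\sqrt K\,n^{1/4}$. Then $p^{4/3}\lesssim(nw^2)^{1/3}$, so both $p$ and $p^{4/3}$ are $\lesssim\Lambda$. Using $\alpha\le1/K$, we find
\begin{gather*}
K\alpha=p\,(K^2/n)^{1/4},\qquad K\alpha\xi\le p^{4/3}n^{-1/12},\qquad
(K+\xi)|\Delta|\le\frac{K+\xi}{\sqrt n}(1+n\Delta^2),\\
K^{3/2}/\sqrt n=(K^4/n)^{1/3}(K/n)^{1/6}=\sqrt K\cdot K/\sqrt n .
\end{gather*}
The last two terms of the bound are $\lesssim n^{-1/4}+K^2/n$. As $K\le n^\gamma$, every term fits into the remainder of \eqref{eq:exp}.

\emph{Step 4: the deterministic and linear parts.} Summation by parts gives
\[
K\|\Pi(\sqrt nm+\omega)\|^2=nQ+2K\sqrt n\sum_{k=0}^{K-1}d_kB(e_k)+K\|\Pi\omega\|^2 .
\]
We compare each term with its value at $\ts$, using Lemma~\ref{lem:det}(b). The first changes by $nI\Delta^2+O_\prec(\eta n\Delta^2)$. The second changes by
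\[
A(\Delta)+2K\sqrt n\sum_k[d_k(\theta)-d_k(\ts)]B(e_k(\theta))
=A(\Delta)+2\sqrt n\,\Delta G+O_\prec(\sqrt{\eta n}\,|\Delta|),
\]
because $|e_k'|\lesssim1$. Both errors fit into the remainder.

\emph{Step 5: the quadratic part.} Since $\omega_k=W_k-m_kW(1)$ for $k\ge2$,
\[
K\|\Pi\omega\|^2-T=K\omega_1^2-\zeta^2B(e_0)^2+K(1-e_1)+W(1)^2K\sum_{k\ge2}m_k^2-2W(1)K\sum_{k\ge2}m_kW_k .
\]
Each term on the right varies by $O_\prec(\sqrt\eta)$ on $|\Delta|\le\eta$. For the first four this holds because $e_0$, $e_1$ and $m_k$ vary by $O_\prec(\eta/K)$, and $\zeta$ by $O(\eta)$. For the last, write
\[
\sum_{k\ge2}m_kW_k=m_KW(1)-m_2W(e_1)+\sum_{k=2}^{K-1}d_kW(e_k)
\]
and use $K\sum_k(|d_k|+|d_k'|)\prec1$.
\end{proof}

We also need the size of the exclusion noise. At $\ts$, Lemma~\ref{lem:det} gives $|d_0|+|d_1|\lesssim\alpha$ and $\sum_{k\ge2}|d_k|\lesssim\alpha K^{-1}\log^2K$. The edges $e_0,e_1$ have speed $\lesssim K^{-1}\log K$, and the others have bounded speed. The triangle inequality and (F1) therefore give
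\begin{equation}\label{eq:A}
\|A(\Delta)-A(\Delta')\|_2\lesssim\sqrt{nw|\Delta-\Delta'|},\qquad A(\Delta)\prec\sqrt{nw|\Delta|}+1 .
\end{equation}
If $K\to\infty$, the terms $k\ge2$ contribute only a fraction $o(1)$ of the first bound.

\subsection{The edge noise}\label{sec:edge}
Let $C_k(\theta)=(e_{k-1}(\theta),e_k(\theta)]$. Then $T(\theta)$ is the double Wiener integral of the kernel
\[
g_\theta=K\sum_{k\ge2}\mathbf 1_{C_k(\theta)\times C_k(\theta)},
\]
and $\Cov(T(\theta),T(\theta'))=2\langle g_\theta,g_{\theta'}\rangle$ in $L^2([0,1]^2)$. We also regard $g_\theta$ as an operator on $L^2[0,1]$.

\begin{lemma}\label{lem:T}
Let $\theta=\ts+s/K$ and $\theta'=\ts+t/K$ with $|s|,|t|\le K\eta$.
\begin{enumerate}[label=(\alph*)]
\item $\|g_\theta\|_\op\lesssim1$, $\Var\,T(\theta)\lesssim K$ and $\Var(T(\theta)-T(\theta'))\lesssim K|s-t|$.
\item If $K\to\infty$ and $s-t\to0$, then $\Var(T(\theta)-T(\theta'))=(8/\pi+o(1))K|s-t|$ and $\|g_\theta-g_{\theta'}\|_\op\to0$.
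\item With $j=1+|s|+|t|$,
\[
\frac{\Cov(T(\theta),T(\theta'))}{2K/3}=2+\varrho(t-s)+O\Bigl(\frac{j^2\log^2K}K\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The non-zero eigenvalues of $g_\theta$ are the numbers $Km_k$, which gives the first two bounds. The variance of the increment is $2K^2$ times the area of the symmetric difference of the two unions of squares. Let $\delta_k=|e_k(\theta)-e_k(\theta')|\lesssim|s-t|/K$. The area is $\lesssim K^{-1}\sum_k\delta_k\lesssim|s-t|/K$.

(b) Now $\delta_k=o(1/K)$. A point of the symmetric difference has one coordinate in the strip swept by an edge and the other in one of the two adjacent cells. So edge $k\ge2$ contributes the area $(4+o(1))\delta_k/K$, and edge $1$ is negligible. Since $\sum_k\delta_k=(1+o(1))|s-t|\int\psi$, the variance follows from \eqref{eq:basic}.

Next write $g_\theta=V_\theta V_\theta^*$ with $V_\theta x=\sqrt K\sum_{k\ge2}x_k\mathbf 1_{C_k(\theta)}$. Setting $x_1=0$, we have
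\[
\|(V_\theta-V_{\theta'})x\|^2=K\sum_{k=1}^{K-1}\delta_k(x_k-x_{k+1})^2\lesssim|s-t|\,\|x\|^2 .
\]
As $\|V_\theta\|_\op\lesssim1$, the second claim follows.

(c) The covariance is $2\sum_{k\ge2}\sum_{l\ge2}K^2|C_k(\theta)\cap C_l(\theta')|^2$. Put $\epsilon=j^2K^{-1}\log^2K$. We may assume that $\epsilon$ is small, since the left side of (c) and $\varrho$ are bounded. We have $|\theta|+|\theta'|\lesssim jK^{-1}\log K$. Between $\theta$ and $\theta'$, therefore, the cells $k\ge2$ have length $(1+O(\epsilon/j))/K$, and both edges of cell $k$ have speed $\psi(k/K)+O(\epsilon/j)$. Hence, for $k\ge2$, $l\ge1$ and $|l-k|\lesssim j$,
\[
K\bigl(e_l(\theta')-e_{k-1}(\theta)\bigr)=l-k+1-y_k+O(\epsilon),\qquad y_k=(t-s)\psi(k/K).
\]
Apart from $O(j)$ indices $k$ near the first bin, $C_k(\theta)$ is thus cut into pieces of relative lengths $\{y_k\}$ and $1-\{y_k\}$, up to $O(\epsilon)$. The sum over $l$ is then $1-2\{y_k\}(1-\{y_k\})+O(\epsilon)$. The main term is a Lipschitz function of $y_k$, and $\psi$ has bounded variation. Its average over $k$ is therefore the corresponding integral, $(2+\varrho(t-s))/3$, up to $O(j/K)$.
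\end{proof}
The fractional parts have a simple meaning. Where the edges have moved by a whole number of bins, the cells coincide with the old ones and the same counts return.

Joint normality will come from the following observation. Let $X$ be a single Wiener integral plus a double Wiener integral with a kernel $g$ of finite rank. Diagonalizing $g$ gives $X=\sum_j[a_j\xi_j+b_j(\xi_j^2-1)]$, with independent standard normal $\xi_j$ and $\max|b_j|=\|g\|_\op$. For small $\|g\|_\op$,
\begin{equation}\label{eq:clt}
\log\E e^{iX}=-\sum_j\Bigl[ib_j+\frac12\log(1-2ib_j)+\frac{a_j^2}{2(1-2ib_j)}\Bigr]
=-\frac{\Var X}2\bigl(1+O(\|g\|_\op)\bigr).
\end{equation}

\subsection{Few bins and the critical case}\label{sec:few}
\begin{proof}[Proof of parts (i) and (ii) of Theorem~\ref{thm:main}]
\emph{Tightness.} In (i) put $\delta=s_n+c_n$, and in (ii) put $\delta=1/K$. Let $D=nI\delta^2$. By Lemma~\ref{lem:det}, in both cases $\delta\gtrsim n^{-1/2}+c_n$ and $\delta=o(\eta)$. Hence $\Lambda\lesssim D$. By Proposition~\ref{prop:exp}, uniformly for $|y|\le\eta/\delta$,
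\[
\frac{\chi^2(\ts+\delta y)-\chi^2(\ts)}D=y^2+\Xi_n(y)+o_P(1)(1+y^2),
\]
where $D\,\Xi_n(y)=2\sqrt n\,\delta yG+A(\delta y)+T(\ts+\delta y)-T(\ts)$. The definitions give
\begin{equation}\label{eq:scales}
\frac{\sqrt{nv}\,\delta}D=\frac{s_n}\delta,\qquad\frac{(8K^2/\pi+nw)\,\delta}{D^2}=\Bigl(\frac{c_n}\delta\Bigr)^3 .
\end{equation}
So \eqref{eq:A} and Lemma~\ref{lem:T}(a) yield $\|\Xi_n(y)-\Xi_n(y')\|_2\lesssim|y-y'|+|y-y'|^{1/2}$. By (F2), $\Xi_n$ is tight on compact sets, and $\E\sup_{|y|\le R}|\Xi_n(y)|\lesssim R$ for $R\ge1$. Summing over dyadic shells, the probability that $|\Xi_n(y)|\ge y^2/2$ for some $|y|\ge R$ is $\lesssim1/R$. Hence $(\hat\theta-\ts)/\delta$ is tight. By (F3), it remains to find the finite-dimensional limits of $\Xi_n$.

\emph{Part (i).} Pass to a subsequence along which $s_n/\delta\to s$ and $c_n/\delta\to c=1-s$. Since $\lambda\to0$ and $w\lesssim K^{-1}\log K$, we have $K\delta\to0$.

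If $K\to\infty$, discard the terms $k\ge2$ of $A$, as allowed after \eqref{eq:A}. In either case $A$ now involves a bounded number of edges. For bounded $y$ they sweep disjoint intervals, because $m_k\asymp1/K$. The intervals have lengths $(1+o(1))|e_k'|\delta|y|$, and they lie on opposite sides of $e_k(\ts)$ for the two signs of $y$. Replacing $B$ by $W$ changes $A(\delta y)$ by $o(\sqrt{nw\delta})$ in $L^2$. So the covariance of $A(\delta\,\cdot)$ is $nw\delta$ times that of a two-sided Brownian motion, up to $o(nw\delta)$.

After this replacement, $A(\delta y)$ is a Wiener integral over a set of measure $O(\delta)$. The variable $G$ is a Wiener integral with integrand $O(\log^3K)$. Their correlation is thus $O(\sqrt\delta\log^3K)\to0$. The process $T$ is uncorrelated with both.

If $K\to\infty$, Lemma~\ref{lem:T}(b) shows that the increments of $T(\ts+\delta\,\cdot)$ have asymptotically the Brownian covariance, with factor $8K^2\delta/\pi$. It also shows that their kernels tend to zero in operator norm, and $D\gtrsim1$. If $K$ is fixed, both the variance of these increments and $K^2\delta$ are $o(D^2)$. By \eqref{eq:clt} and \eqref{eq:scales}, in both cases
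\[
\Xi_n(y)\xrightarrow{d}-2s\mathcal Zy+c^{3/2}\widetilde W(y),
\]
where $\widetilde W$ is a two-sided Brownian motion independent of $\mathcal Z$.

The limit to be minimized is $(y-s\mathcal Z)^2+c^{3/2}\widetilde W(y)$, up to a constant. Condition on $\mathcal Z$. By stationarity of the increments and Brownian scaling, the minimizer has the law of $s\mathcal Z+c\,\mathcal C$. This law is continuous, so the distribution functions converge uniformly. Every subsequence has such a further subsequence, which proves (i).

\emph{Part (ii).} Here $D/\sqrt{2K/3}\to\sqrt6/\lambda_0$. For bounded $y$, the contributions of $G$ and $A$ to $\Xi_n$ have variance $\lesssim nK^{-3}\log K\to0$. By Lemma~\ref{lem:T}(a), (c) and \eqref{eq:clt}, the process $[T(\ts+y/K)-T(\ts)]/\sqrt{2K/3}$ converges to $Y(0)-Y(y)$. Since $\varrho(t)<1$ for $t\ne0$, (F3) applies.
\end{proof}

\subsection{Many bins}\label{sec:many}
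When $\lambda\to\infty$, the minimum is an extreme value of the edge noise over a long range, and finite-dimensional convergence is not enough. We use a comparison of maxima by Gaussian interpolation. The method is that of \cite{Chatterjee,CCK}, and of \cite{Koike} for quadratic forms; we include the short proof.

\begin{lemma}\label{lem:comp}
Let $\xi$ be a standard normal vector and $p\ge3$. Let $X_1,\dots,X_p$ be either linear forms in $\xi$, with $\Gamma_{ij}=\Cov(X_i,X_j)$, or forms $\xi^\top A_i\xi-\operatorname{tr}A_i$ with symmetric $A_i$, with $\Gamma_{ij}=2\xi^\top A_iA_j\xi$. Let $X'\sim N(0,\Sigma)$ and $\mu\ge1$. For index sets $S_1,\dots,S_q$ and numbers $y_i$, put $M(X)=(\max_{i\in S_k}(\mu X_i-y_i))_{k\le q}$. If $\varphi$ has bounded continuous first and second derivatives, then
\[
|\E\varphi(M(X))-\E\varphi(M(X'))|\le C_{\varphi,q}\Bigl(\frac1{\log p}+\mu^2\log^2p\;\E\max_{i,j}|\Gamma_{ij}-\Sigma_{ij}|\Bigr).
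\]
\end{lemma}
\begin{proof}
Replace each maximum of numbers $t_i$ by $L^{-1}\log\sum e^{Lt_i}$, with $L=\log^2p$. This changes it by at most $1/\log p$. The resulting function $\tilde\varphi$ on $\R^p$ satisfies $\sum_{i,j}|\partial_{ij}\tilde\varphi|\lesssim\mu^2L$. Take $X'$ independent of $\xi$ and put $X^s=\sqrt sX+\sqrt{1-s}X'$. Gaussian integration by parts in $\xi$ and in $X'$ gives
\[
\frac d{ds}\E\tilde\varphi(X^s)=\frac12\sum_{i,j}\E\bigl[(\Gamma_{ij}-\Sigma_{ij})\,\partial_{ij}\tilde\varphi(X^s)\bigr].
\]
Integrate over $0<s<1$.
\end{proof}

The maximum of a mixing stationary process on a long interval has a nearly uniform location \cite{SS}. A weak parabolic drift tilts this uniform law into a normal one. We derive the form we need from (F4); for general results on Gaussian extremes with a trend, see \cite{Husler}.

\begin{lemma}\label{lem:loc}
Let $\ell\to\infty$, $\mu\sim\sqrt{2\log\ell}$ and $t_\ell/\ell\to\infty$. For fixed $x$ put
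\[
\mathcal D_x(Y)=\max_{-t_\ell\le t\le x\ell}\Bigl(\mu Y(t)-\frac{t^2}{2\ell^2}\Bigr)-\max_{x\ell\le t\le t_\ell}\Bigl(\mu Y(t)-\frac{t^2}{2\ell^2}\Bigr).
\]
Then $\mathcal D_x(Y)$ converges in law to a continuous variable that is positive with probability $\Phi(x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:rho} and \eqref{eq:basic}, $\varrho(t)=1-6|t|/\pi+O(t^2)$. The function $\psi'$ is monotone. Where $z\le1/2$ we have $|\psi'|\ge3/4$, and where $z\ge1/2$ we have $|\psi''|=z/\phi(z)\ge1$. Van der Corput's lemma, applied to each integral in the series \eqref{eq:rho}, gives $\varrho(t)=O(|t|^{-1/2})$. So (F4) applies.

Let $x_\ell$ be the large root of $\ell\Psi(x_\ell)=1$; then $x_\ell\sim\mu$. For an interval $S$ put $M(S)=\sup_{y\in S}\mu(Y(\ell y)-x_\ell)$. Since $\ell\Psi(x_\ell+a/\mu)\to e^{-a}$, (F4) gives, for bounded $S$,
\begin{equation}\label{eq:gumbel}
\Prob(M(S)\le a)\to\exp(-|S|e^{-a}).
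\end{equation}
The tail estimate in (F4) and a union bound give, uniformly for large $\ell$,
\begin{equation}\label{eq:tail}
\Prob(M([j,j+1])>a)\lesssim\ell\Psi(x_\ell+a/\mu)\lesssim e^{-a/2}\qquad(a\ge0).
\end{equation}

For finitely many disjoint compact intervals, the variables $M(S)$ are asymptotically independent. To see this, restrict $Y$ to a grid of mesh $1/\ell$ in $t$, which changes each $M(S)$ by $o_P(1)$ by (F2). Covariances between different intervals are $O(\ell^{-1/2})$. Lemma~\ref{lem:comp}, with $p\asymp\ell^2$, allows us to set them to zero. Intervals with common endpoints are also asymptotically independent, because by \eqref{eq:gumbel} short end pieces can be removed at an arbitrarily small cost in probability.

On $[-R,R]$, bound $y^2/2$ from above and below by step functions, and refine the steps. By \eqref{eq:tail}, the probability that $\mu(Y(\ell y)-x_\ell)-y^2/2$ exceeds a fixed level for some $|y|\ge R$ tends to zero as $R\to\infty$, uniformly for large $\ell$. Hence the two maxima in $\mathcal D_x(Y)$, centred by $\mu x_\ell$, have the limiting joint distribution function
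\[
\exp\Bigl(-e^{-a_1}\int_{-\infty}^xe^{-y^2/2}dy-e^{-a_2}\int_x^\infty e^{-y^2/2}dy\Bigr).
\]
These are independent Gumbel variables, and the first is the larger with probability $\Phi(x)$.
\end{proof}

\begin{proof}[Proof of part (iii) of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to the edge noise.} For $|t|\le K\eta$ put
\[
X(t)=-\frac{T(\ts+t/K)}{\sqrt{2K/3}},\qquad\mu=\sqrt{\log\lambda},\qquad\ell^2=\frac\lambda{\sqrt6\,I\mu}.
\]
Then $\ell\to\infty$ and $\mu\sim\sqrt{2\log\ell}$. For large $n$ we have $\sqrt K\ge n^{1/5}$, whereas $(nw^2)^{1/3}\prec n^{1/15}$. Young's inequality gives
\[
\sqrt n|\Delta|+\sqrt{nw|\Delta|}\lesssim n^{-1/15}\,n\Delta^2+n^{1/15}\bigl(1+(nw^2)^{1/3}\bigr).
\]
By \eqref{eq:A}, the terms with $G$ and $A$ in \eqref{eq:exp} can therefore be moved into the remainder, after decreasing $\varepsilon$. With probability tending to one,
\begin{equation}\label{eq:red}
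\frac{\chi^2(\ts)-\chi^2(\ts+t/K)}{\sqrt{2K/3}}=X(t)-X(0)-\frac{t^2}{2\mu\ell^2}+O\bigl(n^{-\varepsilon}(1+t^2/\lambda)\bigr).
\end{equation}

By Lemma~\ref{lem:T}(a), (F2) and a union bound, $\sup|X|=O_P(\log n)$, and the oscillation of $X$ on intervals of length $1/n$ is $\prec n^{-1/2}$. So $\hat t=K(\hat\theta-\ts)$ satisfies $|\hat t|\le t_\ell:=\sqrt\lambda\log n$ with probability tending to one. Note that $t_\ell=o(K\eta)$. On this range the remainder in \eqref{eq:red} is $o(1/\mu)$. For every $a>0$, therefore,
\begin{equation}\label{eq:sandwich}
\Prob(\mathcal D_x(X)>a)-o(1)\le\Prob(\hat t\le x\ell)\le\Prob(\mathcal D_x(X)>-a)+o(1).
\end{equation}

\emph{Step 2: comparison with $Y$.} Let $X'(t)=Y(t)+\sqrt2\mathcal Z$, with $\mathcal Z$ independent of $Y$. This process has covariance $2+\varrho$, and $\mathcal D_x(X')=\mathcal D_x(Y)$. Restrict $X$ and $X'$ to a grid of mesh $1/n$ in $[-t_\ell,t_\ell]$. It has between $n$ and $n^2$ points $t_i$, and the restriction changes $\mathcal D_x$ by $o_P(1)$.

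The $X(t_i)$ are centred quadratic forms in finitely many standard normal variables. By Lemma~\ref{lem:T}(a), their matrices have $\|A_i\|_\op\lesssim K^{-1/2}$ and Hilbert--Schmidt norms $\|A_i\|_{\mathrm{HS}}\lesssim1$. Hence $\Var\,\Gamma_{ij}\le8\|A_iA_j\|_{\mathrm{HS}}^2\lesssim1/K$. Moreover $\E\Gamma_{ij}=\Cov(X(t_i),X(t_j))$. By (F2) and Lemma~\ref{lem:T}(c),
\[
\E\max_{i,j}|\Gamma_{ij}-2-\varrho(t_i-t_j)|\lesssim\frac{\log n}{\sqrt K}+\frac{\lambda\log^4n}K\lesssim n^{-1/6},
\]
where we used $\lambda/K=K^{3/2}/n\le n^{-1/4}$. By Lemma~\ref{lem:comp}, $\mathcal D_x(X)$ has the same limit law as $\mathcal D_x(Y)$.

\emph{Step 3: conclusion.} Lemma~\ref{lem:loc} and \eqref{eq:sandwich}, with $a\downarrow0$, give $\hat t/\ell\xrightarrow{d}N(0,1)$. Since $I\to2$, we have $\ell^2/K^2\sim n^{-1}\sqrt{K/(24\log\lambda)}$.
\end{proof}

\subsection{Levelling the histogram}
The edge noise comes from squaring the counts. The bias and the exclusion noise come from the first bin. All three disappear if we drop that bin and ask only that the rest of the histogram have no tilt.

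For $2\le k\le K$, let $q_k$ be $K[\psi((k-1)/K)-\psi(k/K)]$ minus the mean of these $K-1$ numbers. Put
\[
S(\theta)=\sum_{k=2}^Kq_kh_k(\theta),\qquad I^\circ=\frac1K\sum_{k=2}^Kq_k^2,
\]
and let $\tilde\theta$ minimize $|S|$ on $\Theta$. We call this \emph{levelling}. The equation $S=0$ is a score equation for a truncated and grouped normal sample, in the spirit of Efron's truncated-likelihood estimate of the empirical null \cite{Efron}. It does not involve $\pi_0$.

\begin{proposition}\label{prop:level}
Under Assumptions~\ref{as:scores} and \ref{as:tuning}, $\sqrt{nI^\circ}\,\tilde\theta\xrightarrow{d}N(0,1)$. If $K\to\infty$, then $I^\circ\to2$.
\end{proposition}
\begin{proof}
The $q_k$ are centred bin averages of $1-z^2$. So they increase strictly and are $O(\log K)$. Also $I^\circ\asymp1$, and $I^\circ\to2$ if $K\to\infty$. Summation by parts and (F1) give, on $\Theta$,
\[
S(\theta)=n\bar S(\theta)+\sqrt n\,U(\theta)+O_\prec(1),\qquad
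\bar S=\sum_{k\ge2}q_km_k,\quad U=\sum_{k\ge2}q_k\omega_k,
\]
with $U(\theta)-U(0)\prec|\theta|^{1/2}+1/n$ and $U(0)\sim N(0,I^\circ)$.

In the identity $(K-1)\bar S=\sum_{2\le k<l}(q_l-q_k)(m_l-m_k)$, every term has the sign of $\theta$. For large $K$, keep the pairs with $k/K\in[0.4,0.5]$ and $l/K\in[0.6,0.7]$. For fixed $K$, keep the pair $(K-1,K)$. In both cases \eqref{eq:slope} gives $|\bar S(\theta)|\gtrsim|\theta|$. As $|S(\tilde\theta)|\le|S(0)|$, it follows that $\tilde\theta\prec n^{-1/2}$.

Next, $\bar S(0)=0$ and $\bar S'(0)=I^\circ$, and $\bar S''\prec1$ for $|\theta|\le n^{-2/5}$ by \eqref{eq:f}. So $S(\theta)=nI^\circ\theta+\sqrt nU(0)+o_P(\sqrt n)$ uniformly on this range. Hence $\sqrt nI^\circ\tilde\theta=-U(0)+o_P(1)$.
\end{proof}

\subsection{Comparison with published simulations}
Table~\ref{tab:sim} compares the formulas with the simulations in \cite[Table~6]{TT26}, where $K=100$ and $\alpha=0.01$. It is an illustration only. The values of $\lambda$ are moderate, $K$ is not small compared with $\sqrt n$, and the simulations use a grid and $14$ to $100$ replicates. No new simulation was run.

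\begin{table}[!htbp]
\centering
\caption{Standard deviation of $\hat\sigma/\sigma_0$, in per cent}\label{tab:sim}
\small
\begin{tabular}{rcccccc}
\toprule
$n$ & $\pi_0$ & $\lambda$ & simulated in \cite{TT26} & Theorem~\ref{thm:main} & $(2n)^{-1/2}$ & levelling\\
\midrule
1400 & 0.7 & 71 & 3.59 & 3.26 & 1.89 & 2.26\\
1800 & 0.9 & 56 & 2.51 & 2.90 & 1.67 & 1.99\\
3500 & 0.7 & 29 & 2.09 & 2.15 & 1.20 & 1.43\\
4500 & 0.9 & 22 & 1.89 & 1.92 & 1.05 & 1.26\\
14000 & 0.7 & 7.1 & 1.25 & 1.18 & 0.60 & 0.71\\
18000 & 0.9 & 5.6 & 0.77 & 1.07 & 0.53 & 0.63\\
\midrule
70000 & 0.7 & 1.4 & 0.53 & 0.64 & 0.27 & 0.32\\
90000 & 0.9 & 1.1 & 0.56 & 0.53 & 0.24 & 0.28\\
\bottomrule
\end{tabular}
\par\smallskip{\raggedright\footnotesize The first six rows use the variance of part (iii) plus $1/(2n)$, the asymptotically negligible variance due to the random slope. The last two use part (i), with the constants of Lemma~\ref{lem:det}(c) and $\Var\,\mathcal C\approx0.2636$ \cite{GW}. The last column is $(nI^\circ)^{-1/2}$ with $I^\circ\approx1.40$.\par}
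\end{table}

The simulated errors are about $1.5$ to $2.4$ times the efficient value $(2n)^{-1/2}$. The formulas, which contain no fitted constant, agree with them to about $20\%$ in seven of the eight rows.

\section{Discussion}
Theorem~\ref{thm:main} suggests why the simulations of \cite{TT26} look like a square-root law although the true rate is $n^{-1/3}$. With $100$ bins, $\lambda=10^5/n$, so data sets of genomic size lie in or near the third regime. For a given $K$, the error there is proportional to $n^{-1/2}$ up to a logarithm, but with an inflated constant. The exclusion noise overtakes the edge noise only when $nw>8K^2/\pi$. For $\pi_0=0.7$ this happens near $n=6\times10^5$.

The case $\alpha=0$ is of interest apart from gene selection. The model is then regular and correctly specified, and the criterion is Pearson's statistic with equiprobable cells. Nevertheless its minimizer loses the square-root rate beyond $n^{1/4}$ cells. The order $n^{2/5}$, which Mann and Wald \cite{MW} recommended for the chi-square \emph{test}, is exactly the critical order of Theorem~\ref{thm:main}(ii). A number of cells that suits testing thus gives an estimator with rate $n^{-2/5}$.

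The results have limitations. They require exactly normal background scores, up to a common scale, and strong signals. Proposition~\ref{prop:svd} supplies this for centred genes and Gaussian noise. The weaker conditions of \cite{TT26} carry no rates and cannot determine a limit law. We have not treated $K\gtrsim\sqrt n$, where the strong approximation is too coarse, or $\alpha>1/K$, where the exclusion can reach several bins. Corollary~\ref{cor:bins} concerns the fluctuation about $\ts$; for the error about the true value, the bias of Lemma~\ref{lem:det}(c) must be added or corrected. Finally, we minimize over a continuum, and a coarse grid would hide part of the edge noise.

\section{Conclusions}
The accuracy of flattening depends on the number of bins through two transitions, at $n^{1/4}$ and at $n^{2/5}$. Even with a fixed number of bins, the BH exclusion reduces the rate to $n^{-1/3}$. These losses come from the criterion and not from the histogram. Levelling the same counts gives an asymptotically unbiased normal estimate at the square-root rate, which becomes efficient as the bins are refined.

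\section*{List of abbreviations}
BH: Benjamini--Hochberg; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\end{document}
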